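# Convergence Classes of Statistics and Strong Consistency of the Spline Density Estimate with a Data-Driven Mesh in Uniform Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

With a suitable nonrandom mesh, the cubic spline estimate converges uniformly with probability 1 exactly when the distribution has a continuous density. For independent identically distributed observations we find all classes of distributions that are, in this sense, the exact set of convergence of some sequence of statistics. Each of them reduces to continuity of a density after a randomized transformation of the sample. Among continuous densities on $[0,1]$ they are the $F_{\sigma\delta}$ sets of the Kolmogorov metric, and each is realized by the spline estimate with a data-driven number of nodes. For unbounded densities we give a criterion in terms of mixtures and show that moments of bounded order cannot replace it. Finally, we determine the continuous densities for which cross-validation with a slowly growing penalty is strongly uniformly consistent. Ordinary cross-validation fails for some of them.

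## Keywords

Strong Consistency, Spline Estimate, Uniform Metric, Nadaraya–Schuster Theorem, Convergence Class, Cross-Validation

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with a common distribution function $F$ concentrated on $[0,1]$, and let $F_n$ be the empirical distribution function. The mesh

$$x_k=k/N,\qquad k=0,\dots,N, \tag{1}$$

divides $[0,1]$ into the cells $I_1=[0,x_1]$ and $I_k=(x_{k-1},x_k]$, $k\ge2$. Put $y_0=0$ and $y_k=F_n(x_k)$ for $k\ge1$. Let $S$ be the twice continuously differentiable cubic spline with nodes (1) for which

$$S(x_k)=y_k,\qquad S'(0)=N(y_1-y_0),\qquad S'(1)=N(y_N-y_{N-1}). \tag{2}$$

The spline estimate of the density is $s_{n,N}=S'$.

Muminov and Soatov [1] considered nonrandom $N\to\infty$ with $N\ln n/n\to0$. They showed that $s_{n,N}$ converges uniformly with probability 1 if and only if $F$ has a continuous density. So convergence of the estimate is equivalent to a property of the unknown distribution. We ask which properties can take the place of continuity when arbitrary estimates are allowed, and which property does take its place when $N$ is chosen by cross-validation.

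**Definition 1.** Let $\mathcal P$, the *model*, be any family of distributions on a measurable space $\mathcal X$, and let $X_1,X_2,\dots$ be independent with law $P\in\mathcal P$. A set $\mathcal H\subset\mathcal P$ is a *convergence class* if there are measurable statistics $T_n(X_1,\dots,X_n)$, with values in a complete separable metric space, that converge with probability 1 if and only if $P\in\mathcal H$.

**Definition 2.** A *moment of order $k$* is a function on $\mathcal P$ of the form

$$M(P)=\int_{\mathcal X^k}\varphi\,dP^{\otimes k}, \tag{3}$$

where the kernel $\varphi$ is bounded and measurable. A *moment set* is a set defined by countably many inequalities $M_j(P)\le0$, with moments of any orders. Countable unions of moment sets are called $Z_\sigma$ sets. Countable intersections of $Z_\sigma$ sets are called $Z_{\sigma\delta}$ sets.

The main Theorem 1 states that in every model the convergence classes are exactly the $Z_{\sigma\delta}$ sets. It also states that the theorem of [1] is universal: every convergence class is obtained by applying that theorem to transformed observations.

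Theorem 2 treats continuous densities. Here the criterion becomes a condition in the Kolmogorov metric, and every convergence class is realized by $s_{n,N}$ with $N$ chosen from the data. The theorem also says when divergence outside the class is compatible with a rate of convergence inside it.

Theorem 3 treats all densities on $[0,1]$. It gives a criterion through mixtures, and shows that no topology generated by moments of bounded order describes the convergence classes.

Theorem 4 gives, for continuous densities and slowly growing penalties, the necessary and sufficient condition for strong uniform consistency of the cross-validated estimate. Consistency holds for all continuous densities exactly when the penalty coefficient is at least of order $\ln n$.

For kernel estimates the equivalence in [1] goes back to Nadaraya [2] and Schuster [3]. Hahn [4] and Sierpiński [5] proved that the convergence sets of sequences of continuous real functions are the $F_{\sigma\delta}$ sets. Theorem 1 is a statistical counterpart of their result, and its proof adapts their idea. Kelly [6] has a similar result for nonrandom data streams.

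The functions (3) were used by Le Cam and Schwartz [7] to characterize the existence of consistent estimates. Their theorem does not concern the behaviour of an estimate outside the class. Dembo and Peres [8] proved that two families can be told apart with finitely many errors if they lie in disjoint $F_\sigma$ sets of the weak topology. They proved the converse for densities that belong to some $L_p$, $p>1$. Related testing problems are studied in [9] and [10].

Least squares cross-validation was introduced by Rudemo [11]. For kernel estimates it is asymptotically optimal in $L_2$ for bounded densities (Stone [12]), and it can be inconsistent in $L_1$ for unbounded ones (Devroye [13]).

## 2. Auxiliary Results

We write $\mathcal L$ for the set of all densities on $[0,1]$, $\mathcal C$ for the continuous ones, and $\mathcal B_m$ for those bounded by $m$. The Kolmogorov distance $\rho$ is the uniform distance between distribution functions. The norm of $L_p[0,1]$ is $\|\cdot\|_p$, and $\omega_g$ is the modulus of continuity of $g$. The letters $C,c$ denote positive constants, which are absolute in Lemmas 1 and 6.

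For a finite signed measure $\nu$ put $c_k=N\nu(I_k)$, $c_0=c_1$, $c_{N+1}=c_N$ and $d_k=c_{k+1}-c_k$. Let $H_N\nu$ and $D_N\nu$ be the functions equal on $I_k$ to $c_k$ and $d_k$ respectively. Let $Q_N\nu$ be the derivative of the spline (2) with $y_k=\nu(I_1\cup\dots\cup I_k)$. Integrable functions are identified with measures, so that $\mathbf E s_{n,N}=Q_Nf$.

### 2.1. Lemma 1

1) *We have $H_NQ_N\nu=H_N\nu$, and for $1\le p\le\infty$*

$$\|Q_N\nu-H_N\nu\|_p+N^{-1}\|(Q_N\nu)'\|_p\le C\|D_N\nu\|_p\le2C\|H_N\nu\|_p. \tag{4}$$

2) *If $g$ is continuous, then $\|Q_Ng-g\|_\infty\le C\omega_g(1/N)$. If $g\in C^1[0,1]$, then*

$$\|Q_Ng-g\|_2+N^{-1}\|(Q_Ng)'\|_2\le CN^{-1}\|g'\|_2. \tag{5}$$

3) *For every $F$ the following holds with probability 1. If $N_n\to\infty$ and $s_{n,N_n}\to g$ uniformly, then $g$ is a continuous density of $F$.*

**Proof.** The slopes $m_k=S'(x_k)$ satisfy $m_{k-1}+4m_k+m_{k+1}=3(c_k+c_{k+1})$ for $0<k<N$. Put $z_k=m_k-(c_k+c_{k+1})/2$. Then

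$$z_0=z_N=0,\qquad z_{k-1}+4z_k+z_{k+1}=(d_{k-1}-d_{k+1})/2,$$

so $\|z\|_{\ell_p}\le\|d\|_{\ell_p}/2$. On $I_k$, with $r=N(x-x_{k-1})$,

$$Q_N\nu=c_k+(z_{k-1}-d_{k-1}/2)(1-r)(1-3r)+(z_k+d_k/2)\,r(3r-2).$$

This gives 1).

The functions $D_Ng$ and $H_Ng-g$ are bounded by $\omega_g(1/N)$, and their $L_2$ norms are at most $C\|g'\|_2/N$. This gives 2).

For 3), note that $\int_0^{x_k}s_{n,N}=F_n(x_k)$ for $k\ge1$. Let the nodes approach a point $x$ from the right. The Glivenko–Cantelli theorem gives $F(x)=\int_0^xg$. ∎

### 2.2. Lemma 2

*Let $f\in\mathcal C$ and $\delta>0$. There are $C=C(f)$ and $c=c(f,\delta)$ such that, with probability 1, for all large $n$:*

1) *$\|s_{n,N}-Q_Nf\|_\infty\le C\sqrt{N\ln n/n}$ for all $N\le n/\ln n$;*

2) *$\|s_{n,N}-f\|_\infty\ge c$ for all $N$ with $\delta n/\ln n\le N\le n$.*

Bounds of the first kind for kernel estimates are given in [14].

**Proof.** Let $\nu_k$ be the number of observations in $I_k$, and let $\theta_k=\mathbf E\nu_k\le n\|f\|_\infty/N$. For $N\le n/\ln n$ and large $C$, Bernstein's inequality gives $|\nu_k-\theta_k|\le C\sqrt{n\ln n/N}$ outside an event of probability $n^{-4}$. Summation over $k$ and $N$, the Borel–Cantelli lemma and (4) give 1).

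For 2), fix an interval on which $f\ge1/2$. For large $n$ it contains at least $cN$ cells. For these cells $1/2\le\theta_k\le A\ln n$, where $A=\|f\|_\infty/\delta$. Put $\eta=(8A)^{-1/2}$ and $l=\lceil(1+\eta)\theta_k\rceil$.

Since $l=O(\ln n)$, the binomial probability $\mathbf P(\nu_k=l)$ is uniformly equivalent to $e^{-\theta_k}\theta_k^l/l!$. Stirling's formula and the inequality $x\ln x-x+1\le(x-1)^2$ give, for large $n$,

$$\mathbf P(\nu_k=l)\ge c\,l^{-1/2}\exp\{-(\eta\theta_k+1)^2/\theta_k\}\ge n^{-1/2}.$$

Multinomial counts satisfy $\mathbf P(\nu_k\le t_k\text{ for all }k)\le\prod_k\mathbf P(\nu_k\le t_k)$ (Mallows [15]). Hence, outside an event of probability $\exp(-cNn^{-1/2})$, one of these cells has $\nu_k\ge(1+\eta)\theta_k$. The exceptional probabilities are summable over $N$ and $n$. The mean value of $s_{n,N}-f$ over such a cell is $N(\nu_k-\theta_k)/n\ge\eta/2$. ∎

We now pass to an arbitrary model $\mathcal P$. The moments form an algebra containing the constants. Let $\mathcal U$ be its closure under uniform convergence on $\mathcal P$. By the Weierstrass theorem, a continuous function of finitely many elements of $\mathcal U$ belongs to $\mathcal U$.

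The moment sets are exactly the zero sets of elements of $\mathcal U$. Indeed, the inequalities $M_j\le0$ define the zero set of $\sum_j2^{-j}\min(1,M_j^+)$. Conversely, if $|u-M_j|\le1/j$ on $\mathcal P$, then $\{u=0\}=\bigcap_j\{|M_j|\le1/j\}$.

### 2.3. Lemma 3

*Let $\mathcal H$ be a $Z_{\sigma\delta}$ set. There are moments $M_m$, of orders $k_m\ge1$ and with kernels $0\le\varphi_m\le1$, such that*

$$\mathcal H=\{P:\ M_m(P)\to0\}.$$

*If $\mathcal H$ is a $Z_\sigma$ set, one can have $\limsup M_m(P)=1$ for $P\notin\mathcal H$.*

*There are also even integers $n_1<n_2<\dots$ and statistics $0\le a_n\le1$ such that $a_{n_m}-M_m(P)\to0$ with probability 1 for every $P$, while $a_n=0$ for all other $n$.*

**Proof.** Write $\mathcal H=\bigcap_{i\ge1}\bigcup_{j\ge1}\{u_{ij}=0\}$ with $u_{ij}\in\mathcal U$ and $0\le u_{ij}\le1$. Taking successive minima, we may assume that $u_{ij}$ is nonincreasing in $j$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[1/2,1]$ and to 0 outside $(1/4,2)$. Put

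$$b_{ijl}=i^{-1}\chi(2^lu_{ij}),\qquad l\ge0.$$

If $u_{ij}(P)=0$, then $b_{ijl}(P)=0$ for all $l$. If $u_{ij}(P)>0$, then at most three of these numbers are nonzero, and at least one equals $1/i$.

Thus for $P\in\mathcal H$ each $i$ contributes finitely many nonzero terms. For $P\notin\mathcal H$ some $i$ contributes infinitely many terms equal to $1/i$. Arranged in one sequence $b_m$, these functions tend to zero exactly on $\mathcal H$. For a $Z_\sigma$ set only $i=1$ is needed.

Approximate $b_m$ uniformly within $1/m$ by a moment. Average its kernel over many disjoint blocks of observations, and truncate the average to $[0,1]$. By Chebyshev's inequality this gives a kernel $\varphi_m$ with $|M_m-b_m|\le2/m$.

Finally, take $n_m\ge m^3k_m$, and let $a_{n_m}$ be the average of $\varphi_m$ over $m^3$ disjoint blocks. Hoeffding's inequality gives $\mathbf P(|a_{n_m}-M_m(P)|>1/m)\le2e^{-2m}$. ∎

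Call a set $A\subset\mathcal L$ *mixture-closed* if it contains every density $g$ with the following property: for each $k$, the product $g^{\otimes k}$ lies in the $L_1$-closed convex hull of $\{f^{\otimes k}:f\in A\}$.

### 2.4. Lemma 4

1) *The set $\mathcal B_m$ is $\rho$-compact, and every moment is $\rho$-continuous on it.*

2) *In the model $\mathcal C$, the $Z_\sigma$ sets are the $F_\sigma$ sets of $(\mathcal C,\rho)$.*

3) *In the model $\mathcal L$, the moment sets are the mixture-closed sets.*

The continuity argument below is of the kind used in [8]. The separation argument is that of Kraft and Le Cam [16].

**Proof.** 1) Compactness follows from the Arzelà–Ascoli theorem. Approximate the kernel in $L_1[0,1]^k$ by a finite linear combination $\varphi'$ of indicators of boxes. The moment with kernel $\varphi'$ is $\rho$-continuous. On $\mathcal B_m$ it differs from the given moment by at most $m^k\|\varphi-\varphi'\|_1$.

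2) By 1), a moment set meets each $\mathcal B_m$ in a closed subset of $(\mathcal C,\rho)$. So it is an $F_\sigma$ set.

Conversely, let $A$ be closed and nonempty, and let $r_1,r_2,\dots$ be the rational points of $[0,1]$. In terms of distribution functions, put

$$u(F)=\inf_{G\in A}\sum_j2^{-j}|F(r_j)-G(r_j)|.$$

Truncating the series shows that $u\in\mathcal U$. If distribution functions converge to a continuous one at all the $r_j$, they converge uniformly. Hence $A=\{u=0\}$.

3) A moment of order $k$ is a continuous linear functional of $f^{\otimes k}\in L_1$, so moment sets are mixture-closed. Conversely, let $A$ be mixture-closed and $g\notin A$. The Hahn–Banach theorem gives a moment $M_g$ with $M_g\le0$ on $A$ and $M_g(g)>0$. The sets $\{M_g>0\}$ are open in the separable space $(\mathcal L,\|\cdot\|_1)$. Hence countably many of them cover $\mathcal L\setminus A$. ∎

### 2.5. Lemma 5

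*Let $k\ge1$. There are a Borel set $\Gamma\subset[0,1]^{k+1}$ of measure less than 1 and random densities $g_1,g_2,\dots$ with two properties:*

1) *$\int_\Gamma g_j^{\otimes(k+1)}=1$ for every $j$ and every realization;*

2) *$\mathbf E\left|\int\varphi\,g_j^{\otimes r}-\int\varphi\right|\to0$ as $j\to\infty$, for every $r\le k$ and every bounded measurable $\varphi$ on $[0,1]^r$.*

**Proof.** We use Joffe's construction [17] of $k$-wise independent variables. Take primes $q_j\ge\max(k,2^{j+1})$. The expansion of a uniformly distributed $x\in[0,1]$ in the mixed bases $q_j^2$ gives independent digits $(\xi_j(x),\eta_j(x))$, uniform on $\mathbb F_{q_j}^2$.

Let $p_j$ be a uniformly chosen polynomial of degree less than $k$ over $\mathbb F_{q_j}$, and put

$$g_j(x)=q_j\,\mathbf 1\{\eta_j(x)=p_j(\xi_j(x))\}.$$

Let $\Gamma$ consist of the $(k+1)$-tuples whose $j$-th digits lie, for some $j$, on the graph of one such polynomial. Then 1) holds, and the measure of $\Gamma$ is at most $\sum_jq_j^kq_j^{-k-1}\le1/2$.

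The values of $p_j$ at $r\le k$ distinct points are independent and uniform. So $\mathbf Eg_j^{\otimes r}=1$ on the tuples with distinct digits $\xi_j$. As $\mathbf Eg_j^{\otimes r}$ is a density, its integral over the other tuples equals their measure, which is at most $r^2/q_j$.

Let $|\varphi|\le1$. Approximate $\varphi$ in $L_1$ by a function $\varphi'$ with $|\varphi'|\le1$ that depends on finitely many digits. For large $j$ we have $\int\varphi'g_j^{\otimes r}=\int\varphi'$. The expectation in 2) is then at most $2\|\varphi-\varphi'\|_1+2r^2/q_j$. ∎

The last two lemmas concern cross-validation. For $f\in\mathcal C$ write the cosine series as

$$f=1+\sum_{j\ge0}f_j,\qquad f_j(x)=\sum_{2^j\le m<2^{j+1}}\alpha_m\sqrt2\cos\pi mx.$$

Put

$$e_j=\|f_j\|_2^2=\sum_{2^j\le m<2^{j+1}}\alpha_m^2, \tag{6}$$

$$V_j=\sum_{l\ge j}e_l,\qquad B(N)=\|Q_Nf-f\|_2^2,\qquad \varepsilon(N)=\sum_{j\ge0}\Big(e_j\min\Big\{\frac{2^j}N,\frac N{2^j}\Big\}\Big)^{1/2}.$$

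### 2.6. Lemma 6

1) *If $2^i\le N<2^{i+1}$, then $|B(N)-V_{i+1}|\le C_1\varepsilon(N)^2$.*

2) *There are an absolute integer $L$ and an absolute $c_0>0$ with the following property. If $e_l\le2^{|l-j|/L}e_j$ for all $l$, then*

$$B(N)\ge V_j-e_j/4\ \text{ for all }N\le c_02^j,\qquad B(2^i)\le V_j-e_j/2\ \text{ for some }i\in[j,j+L].$$

**Proof.** 1) The primitive $G_j(x)=\int_0^xf_j$ vanishes at 0 and 1. Also $\|G_j\|_2\le2^{-j}\sqrt{e_j}$ and $\|f_j'\|_2\le C2^j\sqrt{e_j}$. For $2^j\le N$, (5) gives

$$\|Q_Nf_j-f_j\|_2+N^{-1}\|(Q_Nf_j)'\|_2\le C(2^j/N)\sqrt{e_j}.$$

For $2^j>N$ we use $G_j(x_k)^2\le N\int_{I_k}G_j^2+2\int_{I_k}|G_jf_j|$. This gives $\|H_Nf_j\|_2^2\le4N\sum_kG_j(x_k)^2\le CN2^{-j}e_j$. By (4),

$$\|Q_Nf_j\|_2+N^{-1}\|(Q_Nf_j)'\|_2\le C(N/2^j)^{1/2}\sqrt{e_j}.$$

Since $Q_N1=1$, summation gives $\|(Q_Nf)'\|_2\le CN\varepsilon(N)$. Integration by parts then gives, for every $l$,

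$$|\langle f_l,Q_Nf\rangle|\le CN2^{-l}\sqrt{e_l}\,\varepsilon(N). \tag{7}$$

The same bounds show that $f-Q_Nf=\sum_{l>i}f_l+w$ with $\|w\|_2\le C\varepsilon(N)$. For $l>i$ we have $\langle f_l,w\rangle=-\langle f_l,Q_Nf\rangle$. Expanding the square and using (7) proves 1).

2) Let $L\ge4$. The constants below do not depend on $L$. For $N\le2^j$ the hypothesis gives $\varepsilon(N)\le C(2^j/N)^{1/4}\sqrt{e_j}$. Project $f-Q_Nf$ on the frequencies $m\ge2^j$ and use (7):

$$B(N)\ge V_j-2\sum_{l\ge j}|\langle f_l,Q_Nf\rangle|\ge V_j-C(N/2^j)^{3/4}e_j.$$

This proves the first inequality.

Put $\sigma_i=e_j+\dots+e_i$. By 1), $B(2^i)\le V_j-\sigma_i+C_1\varepsilon(2^i)^2$. So it is enough to find $i\in[j,j+L]$ with $C_1\varepsilon(2^i)^2\le\sigma_i/2$.

The Cauchy–Schwarz inequality gives $\varepsilon(2^i)^2\le C\sum_l2^{-|l-i|/2}e_l$. If $l$ is at distance $t$ from $[j,j+L]$, then $e_l\le2^{1+t/4}e_j$. Consequently

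$$\varepsilon(2^{j+L})^2\le C_2e_j,\qquad \sum_{i=j}^{j+L}\varepsilon(2^i)^2\le C_3\sigma_{j+L}.$$

Suppose that no $i$ is suitable. Taking $i=j+L$ gives $\sigma_{j+L}<2C_1C_2e_j$. Summing over $i$ then gives

$$(L+1)e_j/2<C_1C_3\sigma_{j+L}<2C_1^2C_2C_3e_j.$$

This is impossible when $L$ is large enough. ∎

Let $W_N(\cdot,y)=Q_N\delta_y$, where $\delta_y$ is the unit mass at $y$. Then $s_{n,N}=n^{-1}\sum_iW_N(\cdot,X_i)$. For $\lambda_n\ge0$ put $\mu_n=1+\lambda_n$ and

$$R_n(N)=\|s_{n,N}\|_2^2-\frac2{n(n-1)}\sum_{i\ne j}W_N(X_i,X_j)+\lambda_n\frac Nn. \tag{8}$$

For $\lambda_n=0$ this is the usual cross-validation criterion.

### 2.7. Lemma 7

*Let $f\in\mathcal C$. There are nonrandom numbers $p_n(N)$ with $\mu_nN/n\le p_n(N)\le C\mu_nN/n$ such that, with probability 1,*

$$\max_{N\le n}\big|R_n(N)+\|f\|_2^2-B(N)-p_n(N)\big|=O(n^{-1/3}).$$

**Proof.** Put $p_n(N)=n^{-1}\mathbf E\|W_N(\cdot,X_1)\|_2^2+\lambda_nN/n$. Lemma 1 gives

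$$N\le\|W_N(\cdot,y)\|_2^2\le CN,\qquad \|W_N(\cdot,y)\|_1\le C,\qquad |W_N|\le CN.$$

The bounds on $p_n(N)$ follow. Also

$$\mathbf ER_n(N)=B(N)-\|f\|_2^2+p_n(N)-n^{-1}\|Q_Nf\|_2^2.$$

It remains to bound $R_n-\mathbf ER_n$, and for this we may take $\lambda_n=0$.

Keep only the first $K=\lceil(n/N)\ln^2n\rceil$ observations in each cell. Let $R_n^*$ be (8) computed from the retained observations, with the same normalizing factors. For large $n$, the binomial tail bound shows that $R_n^*\ne R_n$ has probability at most $n\exp(-\ln^2n)$. Both variables are $O(n)$, so their means differ by $o(1/n)$.

For any $y$, the sums over the retained observations satisfy

$$\Big\|\sum_jW_N(\cdot,X_j)\Big\|_\infty\le CNK,\qquad \sum_j|W_N(X_j,y)|\le K\sum_k\sup_{I_k}|W_N(\cdot,y)|\le CNK.$$

The last step uses that $W_N(\cdot,y)$ is a quadratic polynomial on each cell.

Changing one observation adds or removes at most four retained points. So it changes $R_n^*$ by at most $b=CNK/n^2\le C\ln^2n/n$. McDiarmid's inequality [18] gives

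$$\mathbf P(|R_n^*-\mathbf ER_n^*|>t)\le2\exp\{-2t^2/(nb^2)\}.$$

Take $t=n^{-1/3}$ and sum over $N\le n$ and over $n$. ∎

## 3. Main Results and Proofs

A *sampling transformation* produces a variable $Y\in[0,1]$ in two steps. First an integer $\tau\ge0$ is drawn independently of the sample. Then $Y$ is drawn from a Markov kernel given $(\tau,X_1,\dots,X_\tau)$. Neither the law of $\tau$ nor the kernel depends on $P$. Repeating this with fresh observations gives independent copies $Y_1,Y_2,\dots$.

### 3.1. Theorem 1

*For any model $\mathcal P$ and any $\mathcal H\subset\mathcal P$, the following are equivalent.*

a) *$\mathcal H$ is a convergence class.*

b) *Some statistics with values in a complete separable metric space converge in probability if and only if $P\in\mathcal H$.*

c) *Some real statistics tend to 0 with probability 1 for $P\in\mathcal H$, and diverge with probability 1 for $P\notin\mathcal H$.*

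d) *There is a sampling transformation with $\mathbf E\tau\le1$ such that $Y$ has a continuous density if and only if $P\in\mathcal H$.*

e) *$\mathcal H$ is a $Z_{\sigma\delta}$ set.*

**Proof.** *Sufficiency of* e). Take the statistics $a_n$ of Lemma 3. They vanish for odd $n$, so their only possible limit is 0. Since $a_{n_m}-M_m(P)\to0$ with probability 1, they satisfy a), b) and c).

For d), put $J_m=(2^{-m},2^{-m}(1+1/k_m))$. Let $\psi_m$ be one full period of the sine, of amplitude 1, placed on $J_m$ and extended by zero. Draw $U$ uniformly on $[0,1]$.

If $U$ lies in no $J_m$, put $\tau=0$ and $Y=U$. If $U\in J_m$, put $\tau=k_m$ and draw $Y$ from the density

$$|J_m|^{-1}\big(1+\varphi_m(X_1,\dots,X_{k_m})\psi_m(y)\big),\qquad y\in J_m.$$

Then $\mathbf E\tau=\sum_mk_m|J_m|=1$, and $Y$ has the density

$$1+\sum_mM_m(P)\psi_m(y).$$

This function is continuous on $(0,1]$. It has a version continuous on $[0,1]$ exactly when $M_m(P)\to0$.

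*Necessity of* e). Condition c) implies a). By the Cauchy criterion, $T_n$ converges with probability 1 exactly on the set

$$\bigcap_i\bigcup_m\bigcap_{l\ge m}\Big\{P:\ P^{\otimes l}\Big(\max_{m\le n\le l}d(T_n,T_m)>1/i\Big)\le1/i\Big\},$$

where $d$ is the metric. This is a $Z_{\sigma\delta}$ set. For convergence in probability, replace the maximum by $d(T_l,T_m)$.

Now assume d). Conditioning on the values of $\tau$ writes each moment of the law of $Y$ as a uniformly convergent series of moments of $P$. So it belongs to $\mathcal U$. Hence the map from $P$ to the law of $Y$ pulls $Z_{\sigma\delta}$ sets back to $Z_{\sigma\delta}$ sets.

By Lemmas 1 and 2, the estimate $s_{n,\lceil\sqrt n\rceil}$ makes $\mathcal C$ a convergence class among all distributions on $[0,1]$. So $\mathcal C$ is a $Z_{\sigma\delta}$ set in that model, and so is its inverse image $\mathcal H$. ∎

**Consequences.** Suppose a parameter with values in a nonzero separable Banach space has a strongly consistent estimate $\hat\theta_n$ on $\mathcal H$. Then it has one that also diverges with probability 1 outside $\mathcal H$ if and only if e) holds. For sufficiency, fix a vector $v\ne0$ and take $T_{2n}=\hat\theta_n$ and $T_{2n+1}=\hat\theta_n+a_nv$.

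Further, *no statistics converge exactly for those distributions on $[0,1]$ that have no continuous density.* Otherwise, by d) and the pull-back argument, the complement of every convergence class would be a convergence class. In the Bernoulli model the moments are the polynomials in $p\in[0,1]$, so the convergence classes are the $F_{\sigma\delta}$ subsets of $[0,1]$. These are not closed under complements [19, Section 22].

### 3.2. Theorem 2

*Let $\mathcal F\subset\mathcal C$. Call an estimate with values in $C[0,1]$ exact for $\mathcal F$ if, with probability 1, it converges uniformly to $f$ for each $f\in\mathcal F$ and has no uniform limit for each other distribution on $[0,1]$.*

1) *The following are equivalent.*

a) *$\mathcal F$ is a convergence class of the model $\mathcal C$.*

b) *Some estimate is exact for $\mathcal F$.*

c) *The spline estimate $s_{n,N_n}$ is exact for $\mathcal F$ for some measurable rule $N_n(X_1,\dots,X_n)$.*

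d) *$\mathcal F$ is an $F_{\sigma\delta}$ subset of $(\mathcal C,\rho)$.*

2) *The class $\mathcal F$ is a countable union of compact subsets of $C[0,1]$ if and only if there are an exact estimate $T_n$ and numbers $r_n\to0$ such that $\|T_n-f\|_\infty=O(r_n)$ with probability 1 for every $f\in\mathcal F$.*

**Proof.** 1) Clearly c) implies b), and b) implies a). Conditions a) and d) are equivalent by Theorem 1 and Lemma 4.

Assume them, take $a_n$ from Lemma 3, and for $n\ge2$ put

$$N_n=\min\big\{n,\ \lceil\sqrt n+a_nn/\ln n\rceil\big\}.$$

Since $N_n\to\infty$, Lemma 1 shows that any uniform limit is a continuous density of $F$. So there is no limit outside $\mathcal C$.

If $f\in\mathcal F$, then $N_n\ln n/n\to0$ with probability 1, and Lemmas 1 and 2 give $s_{n,N_n}\to f$. If $f\in\mathcal C\setminus\mathcal F$, then for some $\delta>0$ we have $N_n\ge\delta n/\ln n$ infinitely often, with probability 1. By Lemma 2 the estimate does not converge to $f$, so it has no uniform limit. This proves c).

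2) *Sufficiency.* Let $\mathcal F=\bigcup_jK_j$ with $K_j$ compact, and let $\omega_j$ be a common modulus of continuity for $K_j$. The sets $K_j$ are $\rho$-closed, so $\mathcal F$ is a $Z_\sigma$ set. By Lemma 3, with probability 1, $a_n\to0$ on $\mathcal F$ and $\limsup a_n=1$ on $\mathcal C\setminus\mathcal F$.

Put $N_n=n$ if $a_n>1/2$, and $N_n=\lceil\sqrt n\rceil$ otherwise. As in 1), the estimate is exact. By Lemmas 1 and 2, its error on $\mathcal F$ is $O(r_n)$ with

$$r_n=n^{-1/5}+\sum_j2^{-j}\min\{1,\omega_j(n^{-1/2})\}.$$

*Necessity.* We may assume that $r_n$ is positive and nonincreasing. Put

$$A_m=\big\{f\in\mathcal B_m:\ \mathbf P_f\big(\|T_l-T_n\|_\infty\le mr_n\text{ for all }l\ge n\ge1\big)\ge2/3\big\}.$$

The probability here is a decreasing limit of moments. So $A_m$ is $\rho$-compact by Lemma 4.

Each $f\in\mathcal F$ lies in some $A_m$. Conversely, for $f\in A_m$ the estimate converges with positive probability. So $f\in\mathcal F$, and for every $n$

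$$\mathbf P_f(\|T_n-f\|_\infty\le mr_n)\ge2/3. \tag{9}$$

Let $g\to f$ in $(A_m,\rho)$, with $n$ fixed. By (9) and Lemma 4, eventually $\mathbf P_g(\|T_n-f\|_\infty\le mr_n)>1/3$. Together with (9) for $g$, this gives $\|g-f\|_\infty\le2mr_n$. Since $n$ is arbitrary, the embedding of $(A_m,\rho)$ in $C[0,1]$ is continuous. Thus every $A_m$ is compact in $C[0,1]$. ∎

**Examples.** The Lipschitz densities form a countable union of compact sets. So they have an exact estimate with a rate.

The densities of class $C^k$, $1\le k\le\infty$, have an exact estimate. For finite $k$, the condition $f\in C^k$ says that for every $i$ there is an $m$ such that any two divided differences of $F$ of order $k+1$, taken within one interval of length $1/m$, differ by at most $1/i$. This is an $F_{\sigma\delta}$ condition, and so is its intersection over $k$.

However, no exact estimate for one of these classes has a rate common to the whole class. Otherwise, by Baire's theorem in the topology of $C^k$, a uniformly compact subset of the class would contain a neighbourhood of a positive density. Every such neighbourhood has uniform limit points outside $C^k$.

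The everywhere differentiable densities have no exact estimate. By Mazurkiewicz's theorem [19, Section 33], the differentiable functions form a non-Borel subset of $C[0,1]$. This subset is the inverse image of our class under the continuous map $g\mapsto e^g/\int e^g$.

We turn to densities that need not be bounded. Let $\mathcal T_k$ be the weakest topology on $\mathcal L$ in which all moments of order $k$ are continuous. Already $\mathcal T_1$, the weak topology of $L_1$, contains the topology of $\rho$.

### 3.3. Theorem 3

1) *A set $\mathcal F\subset\mathcal L$ is a convergence class of the model $\mathcal L$ if and only if it is a countable intersection of countable unions of mixture-closed sets.*

2) *For every $k\ge1$ there is a convergence class that is $F_\sigma$ in $\mathcal T_{k+1}$ and is not $F_{\sigma\delta}$ in $\mathcal T_k$.*

3) *There is a convergence class that is not $F_{\sigma\delta}$ in any $\mathcal T_k$.*

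**Proof.** Statement 1) follows from Theorem 1 and Lemma 4.

Put $k_i=k$ for 2) and $k_i=i$ for 3). Up to a null set, divide $[0,1]$ into intervals $J_{im}$, $i,m\ge1$, of positive length. Let $\Gamma_{im}\subset J_{im}^{k_i+1}$ be the affine copy of the set given by Lemma 5 for the order $k_i$. Put

$$Z_i=\Big\{f:\ \int_{J_{im}^{k_i+1}\setminus\Gamma_{im}}f^{\otimes(k_i+1)}=0\text{ for all }m\Big\},\qquad \mathcal F=\bigcup_iZ_i.$$

Each $Z_i$ is a moment set, closed in $\mathcal T_{k_i+1}$. So $\mathcal F$ is a convergence class.

Suppose that $\mathcal F$ is $F_{\sigma\delta}$ in $\mathcal T_k$. In both cases $k_i\ge k$ for $i\ge k$. The basic open sets of $\mathcal T_k$ are open in the separable norm topology. Hence every $\mathcal T_k$-open set is a countable union of basic ones. It follows that $\mathcal F$ is $F_{\sigma\delta}$ in the topology generated by some sequence $M_1,M_2,\dots$ of moments of order $k$.

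Number the triples $(i,m,l)$ with $i\ge k$ and $m,l\ge1$ by $t=1,2,\dots$. For the $t$-th triple we choose a function $h_t$ on $J_{im}$. It will be a realization of some $g_j$ from Lemma 5 for the order $k_i$, moved to $J_{im}$ by an affine change of the argument. In particular its mean value is 1.

At step $t$, consider the densities that equal 1 on $J_{im}$ and, on each other interval, equal either 1 or a function already chosen for that interval. There are finitely many of them. We require that, in each of them, replacing 1 by $h_t$ on $J_{im}$ changes each of $M_1,\dots,M_t$ by at most $2^{-t}$.

Such a choice exists. Once the density outside $J_{im}$ is fixed, $M_s$ is a constant plus a finite sum of integrals of bounded kernels against $h_t^{\otimes r}$, $r\le k$. By Lemma 5, the expected sum of the finitely many absolute changes tends to zero as $j\to\infty$.

Let $\beta=(\beta_{il})_{i\ge k,\,l\ge1}$ be a matrix of zeros and ones. If the $m$-th one of row $i$ stands in place $l$, let $f_\beta$ equal on $J_{im}$ the function chosen for $(i,m,l)$. On all remaining intervals let $f_\beta=1$. By the two properties of $\Gamma$ in Lemma 5,

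$$f_\beta\in\mathcal F\iff\text{some row of }\beta\text{ contains infinitely many ones}. \tag{10}$$

Let $f_\beta^t$ be defined in the same way using only the first $t$ triples. It depends on finitely many entries of $\beta$, and $f_\beta^t\to f_\beta$ in $L_1$. At most one triple is used on each interval, so the construction gives

$$|M_s(f_\beta^t)-M_s(f_\beta^{t-1})|\le2^{-t},\qquad t\ge s.$$

Thus each function $\beta\mapsto M_s(f_\beta)$ is a uniform limit of functions continuous in the product topology. So the set of matrices in (10) is $F_{\sigma\delta}$.

This is false. Its complement, the set of matrices with finitely many ones in every row, is a complete $F_{\sigma\delta}$ set and therefore is not $G_{\delta\sigma}$ [19, Section 23.A]. The contradiction proves 2) and 3). ∎

The rules in Theorem 2 only serve to prove existence. The last theorem finds the class for a rule used in practice.

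### 3.4. Theorem 4

*Let $\lambda_n\ge0$ be nondecreasing, and suppose that $\mu_n=1+\lambda_n$ satisfies $\mu_{n^2}\le C\mu_n$. Let $\hat N_n$ be the smallest minimizer of* (8) *over $1\le N\le n$. Let $f\in\mathcal C$, and let $e_j$ be given by* (6). *Then $\|s_{n,\hat N_n}-f\|_\infty\to0$ with probability 1 if and only if*

$$\frac{j\,e_j}{1+\lambda_{2^j}}\to0,\qquad j\to\infty. \tag{11}$$

*If* (11) *fails, the error does not tend to zero even in probability.*

*The estimate is strongly uniformly consistent for every $f\in\mathcal C$ if and only if $\liminf\lambda_n/\ln n>0$.*

**Proof.** The assumptions imply that $\mu_n$ is bounded by a power of $\ln n$. We argue on the event of probability 1 given by Lemmas 2 and 7.

*Sufficiency.* By (11), $e_j=o(\mu_n/\ln n)$ uniformly for $n^{1/4}\le2^j\le n^2$. For $\sqrt n\le N\le n$, the other indices contribute $O(n^{-1/8})$ to $\varepsilon(N)$. Hence $\varepsilon(N)^2=o(\mu_n/\ln n)$ uniformly in this range.

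Suppose that $\hat N_n\ge\delta n/\ln n$ along a subsequence. Put $N'=\lfloor\hat N_n/D\rfloor$, with a constant $D$ so large that $p_n(N')\le p_n(\hat N_n)/2$. Part 1) of Lemma 6 gives $B(N')-B(\hat N_n)=o(\mu_n/\ln n)$. By Lemma 7,

$$R_n(N')-R_n(\hat N_n)\le(o(1)-\delta/2)\,\mu_n/\ln n<0$$

for large $n$, a contradiction. So $\hat N_n\ln n/n\to0$, and Lemma 2 gives $\|s_{n,\hat N_n}-Q_{\hat N_n}f\|_\infty\to0$.

It remains to treat the bias. Comparison with $N=\lceil\sqrt n\rceil$ in Lemma 7 shows that $B(\hat N_n)\to0$. Therefore any value $N$ that $\hat N_n$ takes infinitely often satisfies $Q_Nf=f$. Along a subsequence with $\hat N_n\to\infty$, Lemma 1 applies. Thus $\|Q_{\hat N_n}f-f\|_\infty\to0$.

*Necessity.* Suppose that $e_{j_0}\ge\delta\mu_{2^{j_0}}/j_0$ for infinitely many $j_0$. For each such $j_0$ choose $j$ maximizing $e_j2^{-|j-j_0|/L}$, with $L$ from Lemma 6. Then $e_j\ge e_{j_0}$. Since the $e_l$ are bounded, $|j-j_0|=O(\ln j_0)$. We obtain $\delta'>0$ and infinitely many $j$ with

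$$e_j\ge\delta'\mu_{2^j}/j,\qquad e_l\le2^{|l-j|/L}e_j\ \text{ for all }l.$$

For these $j$, take $i$ from part 2) of Lemma 6 and put $n=\lceil Aj2^j\rceil$. If the constant $A$ is large enough, then for all large $j$

$$p_n(2^i)\le C2^L\mu_{2^j}/(Aj)\le e_j/8.$$

Also $2^i\le n$ and $n^{-1/3}=o(e_j)$. Lemmas 6 and 7 give, uniformly in $N\le c_02^j$,

$$R_n(N)-R_n(2^i)\ge e_j/4-e_j/8-o(e_j)>0.$$

Hence $\hat N_n>c_02^j\ge cn/\ln n$. By Lemma 2, along this nonrandom sequence of $n$ the error eventually exceeds a fixed positive constant, with probability 1.

*The last statement.* If $\liminf\lambda_n/\ln n>0$, then (11) holds for every $f$, because $e_j\to0$. Otherwise there is an infinite set $J$ of integers for which the numbers $\gamma_j=(\mu_{2^j}/j)^{1/2}$ satisfy $\sum_{j\in J}\gamma_j\le1/2$. The continuous density

$$f(x)=1+\sum_{j\in J}\gamma_j\cos(\pi2^jx)$$

has $je_j/\mu_{2^j}=1/2$ for $j\in J$. So (11) fails for it. ∎

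For ordinary cross-validation, condition (11) reads $je_j\to0$. It fails, for example, for the positive continuous density

$$f(x)=1+\sum_{m\ge1}4^{-m}\cos\big(\pi2^{16^m}x\big).$$
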